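# It Takes Three to Escape Model Collapse: Verifying Synthetic Data When Diversity Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering synthetic data with a yes/no verifier is known to stop model collapse when the generator's noise level is held fixed. We ask whether it can do so when the generator also learns its covariance, as in the original Gaussian example of collapse. The answer depends on how many samples the verifier sees at once. Under a local regularity condition, the threshold is **three, in every dimension**.

With any regular verifier that sees one or two samples, the test loss diverges almost surely at every fixed batch size. In contrast, we construct a fixed verifier that looks at the shape of a triangle of samples. With no real data and from any initial model, it drives both mean and covariance to its knowledge center at a geometric rate, up to an error of order $1/n$ at batch size $n$. The required batch size is polynomial in the dimension and need not grow over time. The triangle test uses no knowledge of the data beyond a metric, and the same test prevents collapse for a broad class of quality filters.

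## 1 Introduction

A generative model that is repeatedly refitted to its own output loses diversity. The basic example is a Gaussian whose mean and covariance are re-estimated from $n$ synthetic samples in each round. Its covariance tends to zero almost surely (Shumailov et al., 2024; Alemohammad et al., 2024). Practical pipelines, however, screen their synthetic data. Yi, Liu, Cheng and Xu (2025) showed that in linear regression a yes/no verifier turns retraining into a contraction toward the verifier's *knowledge center*.

In that guarantee the noise level is a fixed constant, so the model has no diversity to lose. Yi et al. attribute the plateau in their image experiments partly to a verifier that cannot protect diversity, and suggest that one which can might do better. This leads to our question:

> *Can a fixed yes/no verifier, acting alone, prevent the collapse of a model that learns its own diversity? If so, how much must it see?*

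There is a geometric reason for pessimism. In $\mathbb R^d$, any $d$ samples lie on a hyperplane. A verifier that sees at most $d$ samples can therefore never certify that the model has not flattened onto one. One might expect that it needs at least $d+1$.

**Our contributions.** We let the verifier judge each candidate alongside $m-1$ other synthetic samples.

- *Can quality filters or pairwise comparisons prevent collapse?* No. Every regular verifier with $m\le2$ collapses almost surely, at every fixed batch size (Theorem 3.1). So does threshold deduplication when $d\ge2$ (Proposition 3.2).

- *Is this only an effect of sampling noise?* For $m=1$ it is not. Even with infinite batches, no one-sample verifier can stabilize any generator that learns an output bias and a Gaussian output noise level (Theorem 3.3).

- *Must the group grow with the dimension?* No. Three samples suffice for global convergence of the mean and the full covariance (Theorem 4.1). The same three-sample test works with general continuous quality scores (Theorem 4.2).

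| Samples seen by a regular verifier | Infinite batches | Fixed batch size $n$ |
|---|---|---|
| 1 | No stable model | Always collapses |
| 2 | A stable model is possible | Always collapses |
| 3 | Global convergence is possible | Long-run error $O(1/n)$ is possible |

### 1.1 Related Work

**Collapse and its remedies.** Known remedies retain or add real data (Bertrand et al., 2024; Gerstgrasser et al., 2024; Turgeman and Tirer, 2026), or grow the batches superlinearly (Xu et al., 2025). Others change the training loss using the model's own confidence (Zibakhsh Shabgahi et al., 2025). Our verifier uses no real data, cannot inspect the model, and leaves sampling and fitting unchanged.

**Verification and selection.** The closest positive results are those of Yi et al. (2025) and of Sheen and Zhou (2026), who treat random designs. In both, the generation noise is prescribed rather than learned. On the negative side, Ferbach et al. (2024) show that reward-based curation concentrates a population-level model on the highest rewards. Qiao et al. (2026) prove Gaussian covariance collapse for top-fraction selection toward a target. Theorem 3.1 instead concerns a class of verifiers restricted only near a single point, and has a matching positive result. Shi et al. (2025) show empirically that selecting whole datasets for diversity mitigates collapse.

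**Ideas from other areas.** We describe triangles by a standard coordinate from statistical shape theory (Kendall, 1984). Three is also the smallest group that permits conformist or anti-conformist transmission in cultural evolution (Boyd and Richerson, 1985). The monotonicity used in Theorem 3.3 is the EM inequality for rewards (Dayan and Hinton, 1997). Our stability proofs use drift functions in the sense of Meyn and Tweedie (2009).

## 2 Modeling Verified Retraining with Learned Diversity: the Gaussian Case

A model is $\theta=(\mu,\Sigma)$, with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite. It generates samples from $N(\mu,\Sigma)$.

**The verifier.** An *$m$-sample verifier* is a measurable function $a:(\mathbb R^d)^m\to[0,1]$ that is not zero almost everywhere. Shown a candidate $x_1$ and references $x_2,\dots,x_m$, it answers *Yes* with probability $a(x_1,\dots,x_m)$. The same function is used in every round.

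**The retraining loop.** Round $k$ has a batch size $n_k\ge d+1$ and three steps.

1. *Generate* independent groups of $m$ independent samples from $\theta_k$.
2. *Verify* each group, keeping its candidate on *Yes*, until $n_k$ candidates are kept.
3. *Retrain* by setting $\theta_{k+1}$ to their sample mean and unbiased sample covariance.

A prime, as in $\Sigma'$, denotes the result of one round. A plus, as in $\Sigma^+$, denotes the result with an infinite batch.

**Measuring collapse.** The excess test log-loss against a true model $\theta^\star$ is the Kullback–Leibler divergence $\mathrm{KL}(\theta^\star\|\theta)$ between the two Gaussians. We say that retraining **collapses** if $\mathrm{KL}(\theta^\star\|\theta_k)\to\infty$ almost surely from every $\theta_0$. Equivalently, $\theta_k$ eventually leaves every compact set of models, so the definition does not depend on $\theta^\star$. If accepted candidates lie in a bounded set, it means $\det\Sigma_k\to0$.

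**Regular verifiers.** A *shape test* is a continuous function $a_0$ with values in $(0,1]$, defined on groups whose points are not all equal. It must be invariant under $x_i\mapsto tx_i+b$ for all $t>0$ and $b\in\mathbb R^d$. For $m=1$, a shape test is a positive constant.

A verifier is **regular** if there are a point $x_0$ and a shape test $a_0$ such that
$$a(x_1,\dots,x_m)-a_0(x_1,\dots,x_m)\to0\qquad\text{as }x_1,\dots,x_m\to x_0 .$$

Nothing is assumed away from $x_0$. Any verifier that is continuous and positive at one point $(x_0,\dots,x_0)$ is regular, with constant $a_0$. Examples are one-sample acceptance regions with nonempty interior, continuous networks with sigmoid output, and Bradley–Terry choice with a continuous reward. A nonconstant $a_0$ also allows judgments of angles and distance ratios.

## 3 On the Limits of Verifying One or Two Samples

### 3.1 Source of Collapse: Contraction Consumes Diversity

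For a one-sample verifier, differentiating the accepted mean gives
$$\Sigma^+=\frac{\partial\mu^+}{\partial\mu}\,\Sigma .$$
The one-dimensional form of this identity is how Yi et al. prove contraction. Once $\Sigma$ is learned, the factor that contracts the mean also multiplies the covariance.

A second sample does not repair this at small scales. The two members of a pair are equally far from their midpoint, so a shape test cannot favor the more unusual one.

### 3.2 Characterizing the Failure

**Theorem 3.1.** *Let $d\ge1$ and $n_k=n\ge d+1$. Retraining collapses under every regular verifier with $m\le2$. It also collapses for every $m$ if the shape test $a_0$ is constant.*

A verifier that rejects all near-duplicates is not regular, and its acceptance rate vanishes as the model narrows. The standard example still fails, because the model can flatten onto a line.

**Proposition 3.2.** *Let $d\ge2$, $n_k=n\ge d+1$, $\gamma\ge0$ and $r>0$. Retraining collapses under*
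$$a(x_1,x_2)=e^{-\gamma(|x_1|^2+|x_2|^2)/2}\,\mathbf 1\{|x_1-x_2|\ge r\}.$$

For one sample, the obstruction persists with infinite batches, without regularity, and beyond Gaussians. Consider a generator
$$X=G_\omega(\xi)+b+\sqrt v\,\varepsilon ,$$
where $G_\omega$ is any family of maps, $\xi$ is a latent variable, and $\varepsilon\sim N(0,I)$ is independent of $\xi$. Let $f_\vartheta$ be its density, with $\vartheta=(\omega,b,v)$ and $v>0$. Allow any update rule that does not lower the likelihood of the accepted data:
$$\int a\,f_{\vartheta_k}\log\frac{f_{\vartheta_{k+1}}}{f_{\vartheta_k}}\ \ge\ 0. \tag{1}$$

**Theorem 3.3.** *Fix any one-sample verifier, any update rule satisfying (1), and any $\vartheta_c=(\omega,b_c,v_c)$. There are $(b,v)$ arbitrarily close to $(b_c,v_c)$ such that, starting from $(\omega,b,v)$, the densities $f_{\vartheta_k}$ do not converge to $f_{\vartheta_c}$ in total variation.*

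Regular pair verifiers can create a stable Gaussian model with infinite batches (Example B.2). By Theorem 3.1, this stability never survives a fixed finite batch size. The proofs for this section are in Appendix B.

## 4 Three-Sample Verification Converges to the Knowledge Center

Given three samples, set
$$w=\frac{2x_1-x_2-x_3}{\sqrt6},\qquad u=\frac{x_2-x_3}{\sqrt2},\qquad \zeta=\frac{|w|^2-|u|^2+2\mathrm i\,\langle w,u\rangle}{|w|^2+|u|^2}.$$
The complex number $\zeta$ lies in the unit disc. It is $0$ for an equilateral triangle and has modulus $1$ for collinear points. Its real part measures how far the candidate stands out from the references. Our **triangle test** is
$$D(x_1,x_2,x_3)=\frac{1+\epsilon h(\zeta)}2,\qquad h(\zeta)=-|\zeta|^2+\delta\,(\kappa-|\zeta|^2)\operatorname{Re}\zeta,\qquad \kappa=\frac8{2d+5}. \tag{2}$$
Here $0<\epsilon\le1/8$ and $0<\delta\le1/2$, so $|h|\le2$ and $3/8\le D\le5/8$.

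Let the verifier's knowledge center be $\theta_c=(\mu_c,\Sigma_c)$. Retraining commutes with affine maps, so we use coordinates in which $\theta_c=(0,I)$. For a quality score $q$, define
$$a(x_1,x_2,x_3)=q(x_1)\,q(x_2)\,q(x_3)\,D(x_1,x_2,x_3). \tag{3}$$
This verifier is regular whenever $q$ is continuous and positive.

**Theorem 4.1.** *For every $d\ge1$ there are $\epsilon,\delta,\gamma,\rho\in(0,1)$ and $C,n_*<\infty$ such that the verifier (3) with $q(x)=e^{-\gamma|x|^2/2}$ has the following property. For every initial model and all batch sizes $n_k\ge n_*$,*
$$\mathbb E\,\mathrm{KL}(\theta_c\|\theta_k)\ \le\ C\rho^k\mathcal L(\theta_0)+C\sum_{j=0}^{k-1}\frac{\rho^{\,k-1-j}}{n_j},$$
*where $\mathcal L(\theta)\le(2+|\mu|+\|\Sigma\|+\|\Sigma^{-1}\|)^C$. The quantities $1/\epsilon$, $1/\delta$, $1/\gamma$, $1/(1-\rho)$, $C$ and $n_*$ are at most polynomial in $d$.*

Thus a constant batch size $n$ gives long-run error $O(1/n)$, and the error vanishes if $n_k\to\infty$ at any rate. A nearly collapsed model recovers in a number of rounds logarithmic in $\|\Sigma_0^{-1}\|$. By Jensen's inequality, the acceptance rate is at least $\frac38e^{-3\gamma(|\mu|^2+\operatorname{tr}\Sigma)/2}$, however degenerate $\Sigma$ is.

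The proof is in Appendices A and C. The idea is to restore a lost direction without ever seeing it. The term $-|\zeta|^2$ equalizes the variances of the directions that remain visible. If the model is then spread evenly over $\ell$ dimensions, the second term changes those variances at a rate proportional to
$$\sigma_\ell=\frac1{\ell+1}\Big(\kappa-\frac4{\ell+3}\Big). \tag{4}$$
Our choice of $\kappa$ makes this rate **negative for every $\ell<d$ and positive for $\ell=d$**. A flattened model is therefore shrunk until its large directions are comparable to its small ones, and only then expanded. No single triangle reveals $\ell$, but the distribution of triangle shapes does, and retraining performs the averaging.

The Gaussian quality score is needed to locate the limit exactly, but not to prevent collapse.

**Theorem 4.2.** *Keep $D$ and $n_*$ from Theorem 4.1. Let $q(x)=b(x)e^{-t|x|^2}$, where $t>0$ and $b$ is any uniformly continuous function with $0<\inf b\le\sup b\le1$. Under the verifier (3), for every fixed $n\ge n_*$ and all $\theta_0,\theta^\star$,*
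$$\lim_{R\to\infty}\ \sup_k\ \mathbb P\big(\mathrm{KL}(\theta^\star\|\theta_k)>R\big)=0 .$$

Every positive continuous score on a compact region is, up to a constant factor, the restriction of such a $q$. Used alone, each of these scores collapses by Theorem 3.1.

## 5 Discussion

Verification alone can sustain a model that learns its own diversity. Among regular verifiers, this requires at least three samples and a judgment of their relative positions that persists at arbitrarily small scales. As in Yi et al., the limit is the verifier's knowledge center, so any bias in that center is inherited.

The results have limits. The positive theorems concern Gaussian generators. The polynomial exponents are large and unoptimized, and we report no experiments. Theorem 3.1 gives no bound on the time to collapse. Beyond Proposition 3.2, we do not decide whether an irregular pair verifier can succeed in every dimension.

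# Appendix

Appendix A analyzes Gaussian triangles. Appendix B proves the results of Section 3, and Appendix C those of Section 4.

## A Gaussian Triangle Toolkit

### A.1 Setup and Notations

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and lie between $(2d)^{-A}$ and $(2d)^A$ for an absolute $A$. We choose $\delta$, then $\epsilon$, then an integer $K$, then $n_*$. The constants used to make a choice do not depend on that choice. The letters $B,\beta$ denote positive constants that may also depend on the verifier and on $n$.

Reweighting $N(\mu,\Sigma)$ by $e^{-\gamma|x|^2/2}$ gives $N(\tilde\mu,\tilde\Sigma)$, where
$$\tilde\mu=(I+\gamma\Sigma)^{-1}\mu,\qquad\tilde\Sigma=(\Sigma^{-1}+\gamma I)^{-1}. \tag{5}$$

Let $p$ be a probability vector in $\mathbb R^d$. Write $e_J$ for the uniform probability vector on $J\subseteq\{1,\dots,d\}$, and let $\bar p=(1/d,\dots,1/d)$. Take $w_i=\sqrt{p_i}\,z_i$ and $u_i=\sqrt{p_i}\,y_i$, with independent standard normal $z_i,y_i$, and define
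$$r_i(p)=\mathbb E\big[(z_i^2-1)h(\zeta)\big].$$

Write $(z_i+\mathrm iy_i)^2=2E_ie^{\mathrm i\phi_i}$. The $E_i$ are standard exponential, the $\phi_i$ are uniform angles, and all are independent. Then
$$z_i^2=E_i(1+\cos\phi_i),\qquad \zeta=\sum_j\pi_je^{\mathrm i\phi_j},\qquad \pi_j=\frac{p_jE_j}{T},\qquad T=\sum_jp_jE_j .$$
Finally, put $Q=\sum_j\pi_j^2$ and $G(p)=\sum_{i,j}p_ip_j(p_i-p_j)^2$.

### A.2 Exact Response of the Variances

**Lemma A.1.** *We have $\mathbb Eh=-\mathbb EQ$ and $r_i=-t_i+\delta s_i$, where*
$$t_i=\mathbb E[(E_i-1)Q],\qquad s_i=\tfrac12\mathbb E\big[E_i\pi_i(\kappa-2Q+\pi_i^2)\big].$$
*Moreover:*

*(a) $\sum_it_i=0$ and $\sum_ip_it_i\ge\frac2{27}G(p)$.*

*(b) $s_i(e_J)=\sigma_{|J|}$ for $i\in J$, with $\sigma_\ell$ as in (4), and $s_i(e_J)=0$ otherwise.*

*Proof.* Adding a half-turn to every angle preserves $|\zeta|$ and changes the signs of $\cos\phi_i$ and $\operatorname{Re}\zeta$. So the first term of $h$ pairs only with $E_i-1$, and the second only with $E_i\cos\phi_i$. Averaging over the angles gives
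$$\mathbb E_\phi|\zeta|^2=Q,\qquad \mathbb E_\phi[\cos\phi_i\operatorname{Re}\zeta]=\frac{\pi_i}2,\qquad \mathbb E_\phi\big[\cos\phi_i\,|\zeta|^2\operatorname{Re}\zeta\big]=\frac{\pi_i(2Q-\pi_i^2)}2 .$$
For the last identity, $e^{\mathrm i(\phi_j+\phi_k-\phi_l-\phi_i)}$ has nonzero mean only when $\{j,k\}=\{l,i\}$ as multisets. This proves the formulas.

(a) Integration by parts in $E_i$ gives
$$t_i=\mathbb E[E_i\,\partial_{E_i}Q]=2\sum_j\mathbb E[\pi_i\pi_j(\pi_i-\pi_j)].$$
The summand is antisymmetric. Hence $\sum_it_i=0$ and
$$\sum_ip_it_i=\sum_{i,j}(p_i-p_j)\,\mathbb E[\pi_i\pi_j(\pi_i-\pi_j)].$$
For $i\ne j$, the identity $T^{-3}=\frac12\int_0^\infty x^2e^{-xT}dx$ yields
$$\mathbb E[\pi_i\pi_j(\pi_i-\pi_j)]=p_ip_j(p_i-p_j)\int_0^\infty\frac{x^2\,dx}{(1+xp_i)^2(1+xp_j)^2\prod_k(1+xp_k)} .$$
The denominator is at most $e^{3x}$, so the integral is at least $2/27$.

(b) Let $\ell=|J|$. For $i\notin J$ we have $\pi_i=0$. On $J$, the vector $\pi$ is uniform on the simplex and independent of $\sum_{j\in J}E_j$, which has mean $\ell$. Thus $s_i=\frac\ell2\mathbb E[\pi_i^2(\kappa-2Q+\pi_i^2)]$.

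With $N=\ell(\ell+1)(\ell+2)(\ell+3)$, the Dirichlet moments are
$$\mathbb E\pi_i^2=\frac2{\ell(\ell+1)},\qquad\mathbb E\pi_i^4=\frac{24}N,\qquad\mathbb E\pi_i^2\pi_j^2=\frac4N\quad(j\ne i).$$
Therefore $\mathbb E[\pi_i^2(2Q-\pi_i^2)]=8(\ell+2)/N$, which gives (4). ∎

### A.3 The Triangle Test Rounds Every Spectrum

**Lemma A.2.** *There is $\delta\in[c,1/2]$ such that, for every probability vector $p$:*

*(a) $\sum_i(p_i-1/d)\,r_i(p)\le-c|p-\bar p|^2$.*

*(b) $\sum_ip_ir_i(p)\le-c$ whenever $|p-\bar p|\ge1/(2d)$.*

*(c) $r_i(\bar p)=\delta\sigma_d\ge c$. Both $r_i$ and $\mathbb EQ$ differ from their values at $\bar p$ by at most $C|p-\bar p|$.*

*Proof.* From (4), $\sigma_d\ge c$ and $\sigma_\ell\le-c$ for $\ell<d$. Symmetry and Lemma A.1(a) give $t_i(\bar p)=0$, so $r_i(\bar p)=\delta\sigma_d$. This settles $d=1$. Assume $d\ge2$.

*Step 1: continuity at $e_J$.* Use the same exponentials for $p$ and for $e=e_J$. Then
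$$\|\pi(p)-\pi(e)\|_1\le2\min(1,X),\qquad X=\frac{\sum_j|p_j-e_j|E_j}{T(e)} .$$
Each function $f\in\{\mathbb EQ,t_i,s_i\}$ is the expectation of a Lipschitz function of $\pi$ times a factor bounded by $1+E_i$.

We have $\mathbb E\,T(e)^{-3/4}\le C$ always, and $\mathbb E\,T(e)^{-3/2}\le C$ if $|J|\ge2$. Apply Hölder's inequality with exponents $6,6,3/2$, bounding $\min(1,X)$ by $\sqrt X$ or by $X$. This gives
$$|f(p)-f(e_J)|\le C\|p-e_J\|_1^{1/2},\qquad |f(p)-f(\bar p)|\le C|p-\bar p| . \tag{6}$$
In particular, (c) holds.

*Step 2: small $G$ places $p$ near some $e_J$.* Let $p_*=\max_ip_i\ge1/d$ and $J=\{j:p_j\ge p_*/2\}$. For every $j$ we have $G\ge2p_*p_j(p_*-p_j)^2$. This is at least $p_*^2(p_*-p_j)^2$ for $j\in J$, and at least $p_*^2p_j^2$ for $j\notin J$. Hence $\|p-p_*\mathbf 1_J\|_1\le d^2\sqrt G$, and so
$$\|p-e_J\|_1\le2d^2\sqrt G . \tag{7}$$

*Step 3: choosing $\delta$.* For $\alpha\in\{0,1\}$, let $F_\alpha(p)=\sum_i(p_i-\alpha/d)s_i(p)$. By Lemma A.1,
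$$\sum_i(p_i-\alpha/d)\,r_i\le-\tfrac2{27}G+\delta F_\alpha(p). \tag{8}$$

If $|J|=\ell<d$, then $F_\alpha(e_J)=(1-\alpha\ell/d)\sigma_\ell\le-2c_1$ for a constant $c_1\ge c$. By (6), (7) and Young's inequality,
$$F_\alpha(p)\le-2c_1+CG^{1/4}\le-c_1+CG .$$

If $|J|=d$, then $|p-\bar p|^2\le CG$ by (7). Since $s_i(\bar p)$ does not depend on $i$,
$$F_1(p)=\sum_i(p_i-1/d)\big(s_i(p)-s_i(\bar p)\big)\le CG .$$
Under the hypothesis of (b) we also have $G\ge c$ in this case, so the bounded quantity $F_0(p)$ is at most $CG$.

Take $\delta=\min\{1/2,\,1/(27C)\}$. Then (8) is at most $-\delta c_1$ in the first case and at most $-G/27$ in the second. Since $|p-\bar p|\le1$, both (a) and (b) follow. ∎

## B Proofs of the Results in Section 3

**Lemma B.1.** *Fix the batch size. Suppose $\mathbb P_\theta(\lambda_{\min}(\Sigma_k)\to0)$ is bounded away from zero on each compact set of initial models. Then retraining collapses.*

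*Proof.* Let $\mathcal E$ be the event $\lambda_{\min}(\Sigma_k)\to0$. By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\theta_0,\dots,\theta_k)\to\mathbf 1_{\mathcal E}$ almost surely. By the Markov property, infinitely many visits to a compact set therefore force $\mathcal E$. But $\mathcal E$ permits only finitely many such visits. ∎

### B.1 Proof of Theorem 3.1

Translate so that $x_0=0$. By invariance and compactness, $a_0$ has a positive minimum.

*Step 1: the dynamics at infinitesimal scale.* Let $\mathcal S$ be the compact set of positive semidefinite matrices of trace one. For $S\in\mathcal S$, reweight independent standard Gaussian vectors $z_1,\dots,z_m$ by $a_0(S^{1/2}z_1,\dots,S^{1/2}z_m)$. Let $Y$ have the resulting law of $z_1$. Let $\hat S$ be the sample covariance of $n$ independent copies of $Y$, and put $S'=S^{1/2}\hat SS^{1/2}$.

Let $U_j(S)$ be the $j$th elementary symmetric polynomial of the eigenvalues, raised to the power $1/(2j)$. Then $U_j\le U_1=\sqrt{\operatorname{tr}}$. By dominated convergence,
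$$\Delta_j(S)=\mathbb E\,U_j(S')-U_j(S)$$
is continuous on $\mathcal S$. It vanishes when $\operatorname{rank}S<j$. We claim that it is negative when $\operatorname{rank}S=j$.

Let $\Pi$ project onto the range of $S$. We first show $\mathbb E|\Pi Y|^2=j$. This is clear if $a_0$ is constant. If $m=2$, write $z_1=(g+y)/\sqrt2$ and $z_2=(g-y)/\sqrt2$. The weight depends only on the direction of $\Pi y$. It therefore leaves the law of $|\Pi y|$ unchanged, and leaves $g$ standard Gaussian and independent of $y$. So again $\mathbb E|\Pi Y|^2=j$.

It follows that $\mathbb E\operatorname{tr}(\Pi\hat S\Pi)\le j$. The AM–GM and Jensen inequalities give
$$\frac{\mathbb E\,U_j(S')}{U_j(S)}=\mathbb E\det\big(\Pi\hat S\Pi|_{\operatorname{range}S}\big)^{1/(2j)}\le\mathbb E\sqrt{\operatorname{tr}(\Pi\hat S\Pi)/j}<1 .$$
The last inequality is strict because the trace is not constant. This proves the claim.

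*Step 2: one function for all ranks.* We choose $\omega_1=1$ and $\omega_2,\dots,\omega_d>0$ so that $\sum_{i\le j}\omega_i\Delta_i<0$ on all matrices in $\mathcal S$ of rank at most $j$. Step 1 gives this for $j=1$.

Suppose it holds for $j-1$. Among matrices of rank at most $j$, those with $\sum_{i<j}\omega_i\Delta_i\ge0$ form a compact set of matrices of rank exactly $j$. There $\Delta_j$ is bounded above by a negative number. On the remaining matrices of rank at most $j$, we have $\Delta_j\le0$. So a large $\omega_j$ works.

Put $U=\sum_j\omega_jU_j$. It is homogeneous of degree $1/2$ and comparable to $\sqrt{\operatorname{tr}}$. By compactness, $\mathbb E\,U(S')\le(1-2\beta)U(S)$ on $\mathcal S$.

*Step 3: the actual verifier.* Suppose $(\mu,\Sigma)\to(0,0)$ along a sequence with $\Sigma/\operatorname{tr}\Sigma\to S$. By regularity, for almost every $(z_i)$,
$$a\big((\mu+\Sigma^{1/2}z_i)_i\big)\to a_0\big((S^{1/2}z_i)_i\big).$$
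By dominated convergence, the acceptance probability has a limit of at least $\min a_0$, and $\mathbb E\,U(\Sigma')/U(\Sigma)\to\mathbb E\,U(S')/U(S)$. Since $\mathcal S$ is compact, there is $r>0$ such that
$$\mathbb E\,U(\Sigma')\le(1-\beta)U(\Sigma),\qquad\mathbb E|\mu'-\mu|\le B\,U(\Sigma)$$
whenever $|\mu|+U(\Sigma)\le r$.

Let $W=|\mu|+(1+B/\beta)U(\Sigma)$. While $W\le r$, we have $\mathbb EW'\le W-\beta U(\Sigma)$. If $W_0<r/2$, the maximal inequality for nonnegative supermartingales shows that $W_k\le r$ for all $k$ with probability at least $1/2$. On that event, $\sum_kU(\Sigma_k)<\infty$ almost surely, so $\Sigma_k\to0$.

Finally, $a$ is bounded below almost everywhere on groups close to the origin. So the probability that all $n$ kept points fall in a small fixed ball about the origin is bounded below on each compact set of models. This event gives $W<r/2$, and Lemma B.1 applies. ∎

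### B.2 Proof of Proposition 3.2

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\tilde\lambda_i$ be those of $\tilde\Sigma$ in (5). Put $\nu=\sum_{i\ge2}\lambda_i$ and $\omega=\nu/\tilde\lambda_1$.

In the eigenbasis, a kept point has coordinates $\tilde\mu_i+(\tilde\lambda_i/2)^{1/2}(g_i+y_i)$. Here $g$ is standard Gaussian. Independently, $y=(y_1,y_\perp)$ is standard Gaussian conditioned on $y_1^2\ge T-b$, where
$$T=\frac{r^2}{2\tilde\lambda_1},\qquad b=\sum_{i\ge2}\frac{\tilde\lambda_i}{\tilde\lambda_1}y_i^2\le\omega|y_\perp|^2 .$$

The tail $\bar F(x)=\mathbb P(\chi_1^2\ge x)$ is log-convex on $[0,\infty)$, and $\bar F(0)=1$. Hence
$$1\le\frac{\bar F(T-b)}{\bar F(T)}\le\frac1{\bar F(\omega|y_\perp|^2)} .$$
The right side is at most $Be^{\omega|y_\perp|^2}$ and tends to $1$ as $\omega\to0$. This has two consequences as $\omega\to0$, both uniform in $T$. The event $y_1^2\ge T$ has probability tending to one. Also, the density of $y_\perp$ relative to the standard Gaussian tends to $1$ in $L^2$.

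*The small directions decay.* We have $\nu'\le\sum_{i\ge2}\Sigma'_{ii}$. For Gaussian $y_\perp$, this sum is $\sum_{i\ge2}\tilde\lambda_i\chi^2_{n-1,i}/(n-1)$ with independent terms. By strict Jensen and compactness of the normalized weights, its expected square root is at most $(1-2\beta)\sqrt\nu$. So for $\omega$ below some $\omega_0>0$,
$$\mathbb E\sqrt{\nu'}\le(1-\beta)\sqrt\nu . \tag{9}$$

*The large direction persists.* Given the $y$'s, $\Sigma'_{11}$ is $\tilde\lambda_1/(2n-2)$ times a noncentral chi-squared variable $\chi^2_{n-1}(x)$. Its noncentrality $x$ is the centered sum of squares of the $n$ values of $y_1$.

Let $\psi(x)=\mathbb E[(\chi^2_{n-1}(x)/(2n-2))^{-s}]$, with $s\in(0,1/2]$ so small that $\psi(0)\le1.1$. This function decreases to $0$. For small $\omega_0$, with probability at least $0.4$ the first two values of $y_1$ have opposite signs and squares at least $T$. In that case $x\ge2T$. Therefore
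$$\mathbb E(\lambda_1')^{-s}\le\tilde\lambda_1^{-s}\big(0.66+\psi(2T)\big)\le\tfrac34\tilde\lambda_1^{-s}+B . \tag{10}$$
Note also that $\tilde\lambda_1^{-s}\le\lambda_1^{-s}+\gamma^s$.

*Conclusion.* Start with $\lambda_1>1$ and $\nu<\varepsilon$, and let $N$ be the first round with $\omega(\theta_N)>\omega_0$. By (9), $\mathbb E[\sqrt{\nu_k};\,N\ge k]\le\sqrt\varepsilon(1-\beta)^k$. By (10), $\mathbb E[\tilde\lambda_{1,k}^{-s};\,N\ge k]\le B$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb P(N=k)\le\omega_0^{-s/2}\,\mathbb E\big[\omega(\theta_k)^{s/2};\,N\ge k\big]\le B\varepsilon^{s/2}(1-\beta)^{sk}.$$
For small $\varepsilon$, we get $\mathbb P(N=\infty)\ge1/2$. On that event, $\nu_k\to0$ almost surely.

The density of a kept point is bounded below on compact sets of points and models. So the nonempty open set $\{\lambda_1>1,\ \nu<\varepsilon\}$ is reached in one round with probability bounded below on compact sets. Apply Lemma B.1. ∎

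### B.3 Proof of Theorem 3.3

Let $Z(\vartheta)=\int af_\vartheta$. Under the accepted density $af_{\vartheta_k}/Z(\vartheta_k)$, Jensen's inequality and (1) give
$$\frac{Z(\vartheta_{k+1})}{Z(\vartheta_k)}=\mathbb E\,\frac{f_{\vartheta_{k+1}}}{f_{\vartheta_k}}\ge\exp\mathbb E\log\frac{f_{\vartheta_{k+1}}}{f_{\vartheta_k}}\ge1 .$$
If the ratio equals $1$, the two densities agree almost everywhere on $\{a>0\}$. Gaussian convolutions are real analytic, so the densities then agree everywhere.

Suppose every start $(\omega,b,v)$ near $\vartheta_c$ converges to $f_{\vartheta_c}$. By monotonicity, $Z(\omega,\cdot,\cdot)$ then has a local maximum at $(b_c,v_c)$. It also solves the heat equation $\partial_vZ=\frac12\Delta_bZ$.

The strong maximum principle says that a solution on a cylinder which attains its maximum at an interior point of the top face is constant (Evans, 2010, §2.3.3). Hence $Z(\omega,b,v_c)=Z(\vartheta_c)$ for all $b$ near $b_c$.

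Start from such a point with $b\ne b_c$. The sequence $Z(\vartheta_k)$ is nondecreasing and converges to its initial value, so it is constant. The density therefore never changes. It remains a nontrivial translate of $f_{\vartheta_c}$, which contradicts convergence. ∎

**Example B.2 (a stable pair verifier with infinite batches).** Let $\gamma=1/(2d)$ and $\alpha=d/(1+\gamma)$, and take
$$a(x_1,x_2)\propto\big(\alpha+|x_1-x_2|^2/2\big)\,e^{-\gamma(|x_1|^2+|x_2|^2)/2}.$$
Gaussian fourth moments give $\mu^+=\tilde\mu$ and $\Sigma^+=\tilde\Sigma+\tilde\Sigma^2/(\alpha+\operatorname{tr}\tilde\Sigma)$. This map fixes $(0,I)$. The eigenvalues of its derivative there are among
$$\frac1{1+\gamma},\qquad\frac{1+2\gamma}{(1+\gamma)^2},\qquad\frac{1+2\gamma-d\gamma^2}{(1+\gamma)^2},$$
all of which lie in $(0,1)$.

## C Proofs of the Results in Section 4

### C.1 The Accepted Distribution

Take $\delta$ from Lemma A.2, and define
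$$\eta(p)=\frac{2\epsilon}{3(1-\epsilon\,\mathbb EQ)}\in[2\epsilon/3,\ \epsilon],\qquad\gamma=\eta(\bar p)\,\delta\,\sigma_d .$$
By (5), the quality factors make the three samples independent $N(\tilde\mu,\tilde\Sigma)$. Work in an eigenbasis of $\tilde\Sigma$, and let $\tilde p$ be its spectrum divided by its trace.

Before the triangle test, the centroid $\bar x\sim N(\tilde\mu,\tilde\Sigma/3)$ and the vectors $w,u\sim N(0,\tilde\Sigma)$ are independent. Also $x_1=\bar x+\sqrt{2/3}\,w$. The test depends only on $(w,u)$, and is unchanged when any pair $(w_i,u_i)$ changes sign.

A kept point is therefore $\tilde\mu+\tilde\Sigma^{1/2}Y$, where $Y$ has an even density at most twice the standard Gaussian density. Its covariance is
$$\operatorname{Cov}Y=M=\operatorname{diag}(M_i),\qquad M_i=\frac13+\frac23\cdot\frac{\mathbb E[z_i^2(1+\epsilon h)]}{\mathbb E[1+\epsilon h]}=1+\eta(\tilde p)\,r_i(\tilde p). \tag{11}$$
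Thus $\mu^+=\tilde\mu$ and $\Sigma^+=\tilde\Sigma M$. Since $|r_i|\le3$, we have $M_i\in[1/2,2]$. By Lemma A.2(c),
$$M_i=(1+\gamma)(1+\xi_i),\qquad|\xi_i|\le C\epsilon\,|\tilde p-\bar p| . \tag{12}$$

### C.2 Contraction with Infinite Batches

Let $\tau=\operatorname{tr}\Sigma/d$. We measure errors of shape and of scale by
$$V=\log\tau-\tfrac1d\log\det\Sigma,\qquad H=\log\cosh\log\tau .$$
Both are nonnegative. For an integer $K\ge d$, set
$$L=KV+H,\qquad\Lambda=e^L,\qquad\mathcal L(\theta)=\Lambda\,(1+|\mu|^2)-1 .$$
Since $e^V\le\|\Sigma\|\|\Sigma^{-1}\|$, the bound on $\mathcal L$ in Theorem 4.1 holds once $K\le C$.

Write $\underline x=\min(x,1)$. If $p$ is the normalized spectrum of $\Sigma$, then $V=\frac1d\sum_i(dp_i-1-\log dp_i)$. This is at most $d|p-\bar p|^2$ when $|p-\bar p|\le1/(2d)$. By Pinsker's inequality it is always at least $|p-\bar p|^2/2$. Hence
$$c|p-\bar p|^2\le\underline V\le C|p-\bar p|^2 . \tag{13}$$
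Applying AM–GM to the $d-1$ largest eigenvalues gives $\det\Sigma\le e\,\lambda_{\min}\tau^{d-1}$. Therefore
$$1/\lambda_{\min}\le e\cdot e^{dV}/\tau\le6\Lambda,\qquad\tau\le2\Lambda . \tag{14}$$

**Lemma C.1.** *There are $\epsilon\ge c$ and $K\le C$ such that, for every model,*
$$L^+\le L-c\,\underline L,\qquad\mathcal L(\theta^+)\le(1-c)\,\mathcal L(\theta).$$

*Proof. Shape.* Along the path $(\Sigma^{-1}+tI)^{-1}$, the eigenvalues satisfy $\dot\lambda_i=-\lambda_i^2$. By Cauchy–Schwarz,
$$\dot V=-\frac{\sum_i\lambda_i^2}{\sum_i\lambda_i}+\frac1d\sum_i\lambda_i\le0 .$$
So $\tilde V:=V(\tilde\Sigma)\le V$. For $\epsilon$ small enough that $|\xi_i|\le1/2$, (12) and Lemma A.2(a) give
$$V^+-\tilde V\le\sum_i(\tilde p_i-1/d)\,\xi_i+\frac1d\sum_i\xi_i^2\le(-c\epsilon+C\epsilon^2)\,|\tilde p-\bar p|^2 .$$
Fix an inverse-polynomial $\epsilon$ for which the coefficient is at most $-c\epsilon/2$. Then also $\gamma\ge c$. By (13) and the monotonicity of $x-c\underline x$,
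$$V^+\le V-c\,\underline V . \tag{15}$$

*Scale.* Let $\tau_\circ=(1+\gamma)\tau/(1+\gamma\tau)$ and $H_\circ=\log\cosh\log\tau_\circ$. The number $1/\tau_\circ$ is a convex combination of $1/\tau$ and $1$, with weight $\gamma/(1+\gamma)$ on $1$. Since $(x+1/x)/2$ is convex,
$$e^{H_\circ}-1\le\frac{e^H-1}{1+\gamma},\qquad\text{and so}\qquad H_\circ\le H-c\,\underline H .$$

Two applications of Jensen's inequality, with weights $p_i$ and $1/d$, give
$$\frac{\tau}{1+\gamma\tau(1+d|p-\bar p|^2)}\le\tilde\tau\le\frac\tau{1+\gamma\tau}.$$
Combining this with (12), (13) and $\tilde V\le V$, we obtain $|\log\tau^+-\log\tau_\circ|\le C\sqrt{\underline V}$.

The function $\log\cosh$ has second derivative at most $1$. Its squared derivative at $\log\tau_\circ$ is $1-e^{-2H_\circ}\le2\underline H$. Taylor's theorem and Young's inequality now give
$$H^+\le H_\circ+C\sqrt{\underline H\,\underline V}+C\underline V\le H-c\,\underline H+C\underline V .$$
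Add $K$ times (15), with $K\le C$ large enough to absorb the last term. Since $\underline L\le K\underline V+\underline H$, the first assertion follows.

*Mean.* The first assertion implies $\Lambda^+-1\le(1-c)(\Lambda-1)$. For $L\le1$ this follows from convexity of the exponential, and for $L\ge1$ from $\Lambda^+\le e^{-c}\Lambda$.

We always have $|\tilde\mu|\le|\mu|$. If $L\le1$, then (14) gives $|\tilde\mu|\le(1-c)|\mu|$. So in both cases $\Lambda^+|\mu^+|^2\le(1-c)\Lambda|\mu|^2$. Adding the two bounds proves the second assertion. ∎

### C.3 The Cost of a Finite Batch

**Lemma C.2.** *For $n\ge C$ and every model,*
$$\mathbb E\Lambda'\le(1+C/n)\Lambda^+,\qquad\mathbb E[1+\mathcal L(\theta')]\le(1+C/n)\big(1+\mathcal L(\theta^+)\big).$$

*Proof.* Let $\bar Y$ and $\hat S$ be the sample mean and covariance of $Y_1,\dots,Y_n$, and let $P=\operatorname{diag}(\tilde p)$. Since
$$\Lambda=\tfrac12(\tau^{K+1}+\tau^{K-1})(\det\Sigma)^{-K/d},$$
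the ratio $\Lambda'/\Lambda^+$ is a convex combination of two terms $g(\hat S)$ of the form
$$g(S)=\Big(\frac{\operatorname{tr}PS}{\operatorname{tr}PM}\Big)^{\alpha_1}\Big(\frac{\det S}{\det M}\Big)^{-\alpha_2}.$$
We show that $\mathbb Eg(\hat S)\le1+C/n$ for all $0\le\alpha_1,\alpha_2\le2K+2$.

Let $R(S)=g(S)-1-\langle\nabla g(M),S-M\rangle$. Since $\mathbb E\hat S=M$, we have $\mathbb Eg(\hat S)=1+\mathbb ER(\hat S)$.

*Near $M$.* On a ball $\|S-M\|_F\le c$, the first two derivatives of $\log g$ are bounded by $C$, and $|\log g|\le1$. There $|R(S)|\le C\|S-M\|_F^2$. This region contributes at most $C/n$.

*Far from $M$.* The coordinates of $Y$ are sub-Gaussian with an absolute constant. Bernstein's inequality, applied to each entry, shows that $\hat S$ leaves the ball with probability at most $Ce^{-cn}$.

We also need a crude moment bound. Let $b=8K+8$. Since $\operatorname{tr}P\hat S\le\frac2n\sum_l|Y_l|^2$, its $b$th moment is at most $2^{b+1}(d+2b)^b$.

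For the determinant, $(n-1)\hat S$ dominates the centered scatter matrix of the first $N=d+2b+2$ samples. Their joint density is at most $2^N$ times the Gaussian one. For Gaussian samples, the determinant of that matrix is a product of $d$ independent chi-squared variables, each with at least $2b+2$ degrees of freedom. Each has moment of order $-b$ at most $1$. Thus
$$\mathbb E(\det\hat S)^{-b}\le2^Nn^{db}.$$
These bounds give $\mathbb ER(\hat S)^2\le n^C$. By Cauchy–Schwarz, the far region contributes at most $n^Ce^{-cn}$. This is at most $1/n$ once $n$ exceeds a polynomial in $d$.

This proves the first assertion. Doubling the exponents also gives $\mathbb E(\Lambda')^2\le C(\Lambda^+)^2$.

*The mean.* We have $\mu'=\tilde\mu+\tilde\Sigma^{1/2}\bar Y$. Negating all the $Y_l$ preserves their law and $\hat S$, so $\mathbb E[\Lambda'\bar Y]=0$. Moreover $\|\tilde\Sigma\|\le1/\gamma\le C$ and $\mathbb E|\bar Y|^4\le C/n^2$. By Cauchy–Schwarz,
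$$\mathbb E[\Lambda'|\mu'|^2]\le|\tilde\mu|^2\,\mathbb E\Lambda'+C\Lambda^+/n .$$
The second assertion follows. ∎

### C.4 Proof of Theorem 4.1

By Lemmas C.1 and C.2, for a polynomial $n_*$ and all $n_k\ge n_*$,
$$\mathbb E[\mathcal L(\theta_{k+1})\mid\theta_k]\le\rho\,\mathcal L(\theta_k)+C/n_k,\qquad\rho=1-c .$$
After iterating this bound, it remains to show that $\mathrm{KL}(\theta_c\|\theta)\le C\mathcal L(\theta)$. By (14),
$$2\,\mathrm{KL}(\theta_c\|\theta)=\sum_i\big(\lambda_i^{-1}-1+\log\lambda_i\big)+\mu^\top\Sigma^{-1}\mu\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}+6\Lambda|\mu|^2 .$$

If $\Lambda\ge2$, the last sum is at most $\sum_i(\lambda_i+\lambda_i^{-1})\le8d\Lambda\le16d(\Lambda-1)$.

If $\Lambda\le2$, then $1/\lambda_i\le12$ and $\tau\le4$. In addition,
$$(\tau-1)^2=2\tau(e^H-1)\le8(\Lambda-1),\qquad\sum_i(\lambda_i-\tau)^2=d^2\tau^2|p-\bar p|^2\le CV\le C(\Lambda-1).$$
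So the sum is again at most $C(\Lambda-1)$. ∎

### C.5 Proof of Theorem 4.2

The test $D$ is invariant under dilations, so we may rescale to make $t=\gamma/2$. We compare with the case $b\equiv1$, and keep $\Sigma^+$ and $L^+$ for the quantities of that case.

A kept point is still $\tilde\mu+\tilde\Sigma^{1/2}Y$. The density of $Y$ now lies between $1/B$ and $B$ times the standard Gaussian density. By uniform continuity of $b$, as $\tau\to0$ its total variation distance from the law for $b\equiv1$ tends to zero, uniformly in $\mu$ and in the shape of $\Sigma$.

Let $\xi=L'-L^+$. Then $|\xi|\le C(1+\log^+\|\hat S\|+\log^+\|\hat S^{-1}\|)$. The law of $\hat S$ is dominated by a multiple of a fixed nonsingular Wishart law. Hence $\mathbb Ee^{\beta|\xi|}\le B$, uniformly over models.

Let $c_0$ be the constant in $L^+\le L-c_0\underline L$. Choose the polynomial $n_*$ large enough that, for $b\equiv1$, Lemma C.2 and Jensen's inequality give $\mathbb E\xi\le c_0/2$. For a small $\tau_0>0$, the following three facts hold.

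1. *If $\tau\le\tau_0$, then $L\ge1$ and $\mathbb E\xi\le3c_0/4$.* This follows from the total variation comparison and uniform integrability.

2. *If $\tau\le\tau_0$ and $V\ge2$, then $\mathbb E\tau'\le\tau$.* Indeed, $\tilde V\ge V-\log(1+\gamma d\tau)\ge1$, so $|\tilde p-\bar p|\ge1/(2d)$. For $b\equiv1$, (11) and Lemma A.2(b) give $\mathbb E\tau'/\tilde\tau\le1-c$. The same comparison then applies to $\tau'/\tilde\tau=\operatorname{tr}P\hat S$.

3. *For every model, $\mathbb E\tau'\le B\tau$ and $\mathbb P(\tau'\le\tau_0/2)\ge\beta$.* This follows from the density bounds and $\|\tilde\Sigma\|\le1/\gamma$.

Put $\psi=\min(\tau/\tau_0,1)$ and $\Phi=L+A\psi$, for a large number $A$. Then
$$\Phi'-\Phi\le\Xi:=\xi-c_0\underline L+A(\psi'-\psi).$$

If $\tau\ge\tau_0$, fact 3 gives $\mathbb E\Xi\le B-A\beta/2\le-c_0$ for large $A$. If $\tau\le\tau_0$ and $V\ge2$, facts 1 and 2 give $\mathbb E\Xi\le-c_0/4$. If $\tau\le\tau_1$ for a sufficiently small $\tau_1$, facts 1 and 3 give $\mathbb E\Xi\le-c_0/4+AB\tau_1/\tau_0\le-c_0/8$. The remaining covariances lie in the compact set
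$$\mathcal K=\{V\le2,\ \tau_1\le\tau\le\tau_0\}.$$

The variable $\Xi$ has a uniformly bounded exponential moment. So for all small $s>0$,
$$\mathbb Ee^{s\Xi}\le1-sc_0/16\ \text{ outside }\mathcal K,\qquad\mathbb Ee^{s\Xi}\le1+Bs\ \text{ on }\mathcal K .$$
Since $\Phi$ is bounded on $\mathcal K$, it follows that $\sup_k\mathbb Ee^{s\Phi_k}<\infty$.

For the mean, $\|\tilde\Sigma\|\le1/\gamma$ and Cauchy–Schwarz give
$$\mathbb E\big[e^{s\Phi'}|\mu'|\big]\le e^{s\Phi}\big(|\tilde\mu|\,\mathbb Ee^{s\Xi}+B\big).$$
We always have $|\tilde\mu|\le|\mu|$, and $|\tilde\mu|\le(1-\beta)|\mu|$ on $\mathcal K$. Choose $s$ small enough that $(1-\beta)(1+Bs)<1$. Then the right side is at most $\rho_1e^{s\Phi}|\mu|+Be^{s\Phi}$ for some $\rho_1<1$. Hence $\sup_k\mathbb E|\mu_k|<\infty$.

Finally, $L\le\Phi$, and the sublevel sets of $L+|\mu|$ are compact by (14). The laws of $\theta_k$ are therefore tight. Since $\mathrm{KL}(\theta^\star\|\cdot)$ is continuous, the theorem follows. ∎
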